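\documentclass[reqno]{amsart}
\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}

\title[]{Hitting times in the stochastic block model without coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given a weighted graph and an almost lumpable partition of its vertices, a theorem of Ottolini compares the average hitting times of a vertex with those of the quotient graph. We give a short proof that replaces the coupling by two uses of one elementary inequality, and yields a bound with no logarithmic factors. The statement needs two corrections. Its one-step mixing hypothesis is too weak, as we show by a counterexample, so we assume the geometric mixing of both walks that the original argument uses. A degenerate range of the parameters must also be excluded. With these corrections we recover the original bound, constant included. For the stochastic block model with two equal communities and fixed connectivity parameters, the error term improves to $\mathcal O(\sqrt{\log n/n})$.
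\end{abstract}

\maketitle

\section{Introduction}
\subsection{The Erd\H{o}s-R\'enyi case}
For two vertices $w\neq v$ of a connected graph $G=(V,E)$, write $T_{w,v}$ for the number of steps that simple random walk takes to get from $w$ to $v$. On a dense Erd\H{o}s-R\'enyi graph, the first order of $\mathbb E[T_{w,v}]$ for a stationary starting point was found by L\"owe and Torres \cite{LT}. Ottolini and Steinerberger \cite{OS} then determined $\mathbb E[T_{w,v}]$ up to $o(1)$ for individual starting points.

Ottolini \cite[Theorem 1]{O} traced their formula to a general principle. Suppose that the vertices split into classes whose members have nearly the same chance of jumping to any given class. If the walk mixes quickly, then collapsing each class to a point barely changes the average hitting times. The argument in \cite{O} couples the two walks in several stages by means of three geometric times, bounds the probability that the hitting times differ, and optimizes a cutoff.

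Our main result, Theorem \ref{thm:main}, obtains this principle by subtracting the linear equations satisfied by the two families of hitting times. The proof consists of Lemmas \ref{lem:osc} and \ref{lem:eq} and Section \ref{sec:proof}. The theorem as printed in \cite{O} is false (Proposition \ref{prop}), so what we prove is a corrected statement. We explain in Section \ref{sec:main} that both corrections are already implicit in the original argument. A first illustration is the following.

\begin{corollary}\label{cor:er}
Fix $p_0<1$, and let $G$ be an Erd\H{o}s-R\'enyi graph with parameters $n$ and $p\leq p_0$, where $np^4/\log n\to\infty$. With high probability, all pairs $w\neq v$ satisfy
$$
\mathbb E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac1p1_{w\not\sim v}+\mathcal O_{p_0}\left(\sqrt{\frac{\log n}{np^4}}\,\right).
$$
\end{corollary}

The corresponding result in \cite{O} requires $np^8/\log^5n\to\infty$. The corollary itself is not new: by an argument specific to this model, Granet, Joos and Schrodt \cite[Corollary 1.3]{GJS} obtain a smaller error in a wider range.

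\subsection{Stochastic block model}
In the model $\mathcal G_{n,p,q}$ there are two communities of $n$ vertices. Edges appear independently, with probability $p$ inside a community and $q$ across. The notation $w\simeq v$ means that $w$ and $v$ share a community. Averaged hitting times in block models were studied spectrally by L\"owe and Terveer \cite{LTe}. For individual starting points we obtain the formula of \cite[Corollary 2]{O}, with an error smaller by a factor $\log^2n$.

\begin{corollary}\label{cor:sbm}
Fix $0<p,q<1$ and let $G\sim\mathcal G_{n,p,q}$. With high probability, all pairs $w\neq v$ satisfy
$$
\mathbb E[T_{w,v}]=\frac{2|E|}{\deg v}-1+\frac{2\cdot 1_{w\not\sim v}}{p+q}+\frac{(p-q)^2}{(p+q)^2}\left(\frac pq1_{w\not\simeq v}-1_{w\simeq v}\right)+\mathcal O_{p,q}\left(\sqrt{\frac{\log n}{n}}\,\right).
$$
\end{corollary}

Our tools are classical. The contraction of oscillations by a stochastic matrix goes back to Dobrushin \cite{D}. Comparing two chains by subtracting their equations is the usual method of perturbation theory, see Schweitzer \cite{Sc} and Seneta \cite{Se}; a recent version for mean passage times is \cite[Proposition 6.3]{AWZ}. The exactly lumpable case is well known, see \cite{KS} and \cite[Theorem 2.2]{AN}. The idea of anchoring hitting times at the mean return time, and controlling their differences through mixing, is central in \cite{OS,GJS}. The set-up below and the partitions used for the corollaries are those of \cite{O}.

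\section{Main result}\label{sec:main}
\subsection{Set-up}
Let $G$ be a finite connected graph with symmetric weights $c_{w,w'}\geq0$, loops allowed. Fix a partition of $V$ into non-empty classes $V_0=\{v\},V_1,\ldots,V_m$, with $m\geq1$, and put
$$
c_w=\sum_{w'\in V}c_{w,w'},\qquad C_{i,j}=\sum_{w\in V_i,\,w'\in V_j}c_{w,w'},\qquad C_i=\sum_{j=0}^mC_{i,j}.
$$
The walk on $G$ and the quotient walk on $\{0,\ldots,m\}$ have transition matrices $P$ and $Q$, with entries $p_{w,w'}=c_{w,w'}/c_w$ and $q_{i,j}=C_{i,j}/C_i$. Their stationary distributions $\mu$ and $\nu$ are proportional to $c_w$ and $C_i$. With the shorthand $p_{w,V_j}=\sum_{w'\in V_j}p_{w,w'}$, the definitions give
\begin{equation}\label{average}
q_{i,j}=\sum_{w\in V_i}\frac{c_w}{C_i}\,p_{w,V_j},\qquad \nu_0=\mu_v.
\end{equation}
Let $T_{w,v}$ and $T'_{i,0}$ be the hitting times of $v$ and $0$ for the two walks, so that $T_{v,v}=T'_{0,0}=0$. Let $\mu(k,w)$ and $\nu(k,i)$ be their laws after $k$ steps from $w$ and $i$. We measure mixing by
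$$
d_k=\max_{w,w'\in V}\dtv\big(\mu(k,w),\mu(k,w')\big),\qquad \tau=\sum_{k\geq0}d_k,
$$
and define $d'_k$ and $\tau'$ likewise for the quotient walk. Note that $\tau,\tau'\geq1$.

\begin{assumption}\label{ass}
We consider the following conditions.
\begin{enumerate}
\item[(i)] For some $\varepsilon\in[0,1)$, all $0\leq i,j\leq m$ and all $w\in V_i$,
$$
|p_{w,V_j}-q_{i,j}|\leq\varepsilon\min_{w'\in V_i}p_{w',V_j}.
$$
\item[(ii)] For some $K_1,K_2>0$, all $w\in V$ and all $0\leq j\leq m$,
$$
\mathbb E[T_{w,v}]\leq K_1|V|,\qquad \mathbb E[T'_{j,0}]\leq K_1|V|,\qquad p_{w,v}\leq\frac{K_2}{|V|}.
$$
\item[(iii)] For some $\lambda\in[0,1)$ and all $k\geq1$,
$$
\max_{w}\dtv(\mu(k,w),\mu)\leq\lambda^k,\qquad\max_i\dtv(\nu(k,i),\nu)\leq\lambda^k.
$$
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) are as in \cite{O}. In place of (iii), that paper states only
\begin{equation}\label{onestep}
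\max_w\dtv(\mu(1,w),\mu)\leq\lambda,
\end{equation}
which it describes as a condition of Dobrushin type. It then couples each walk to a stationary one within a geometric time of parameter $1-\lambda$ \cite[Section 3.3]{O}. The existence of such couplings implies (iii), but it does not follow from \eqref{onestep}. Dobrushin's condition proper, $d_1\leq\lambda$, does imply (iii), as we recall in Section \ref{sec:useful}.

\subsection{Main result}
The first bound below is the one our argument produces. The second is the bound of \cite[Theorem 1]{O}, whose right side is read as $0$ when $\varepsilon=0$ or $\lambda=0$.

\begin{theorem}\label{thm:main}
Suppose that (i) and (ii) hold and that $\tau,\tau'<\infty$. Then, for $1\leq i\leq m$ and $w\in V_i$,
\begin{equation}\label{new}
\left|\mathbb E[T_{w,v}]-\mathbb E[T'_{i,0}]\right|\leq4K_1K_2\,\varepsilon\,\tau\tau'.
\end{equation}
If (i), (ii) and (iii) hold and $\varepsilon K_2\leq|V|/2$, then
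\begin{equation}\label{old}
\left|\mathbb E[T_{w,v}]-\mathbb E[T'_{i,0}]\right|\leq\frac{16K_1K_2\varepsilon}{\log^2\lambda}\log^2\left(\varepsilon\cdot\frac{K_2}{|V|}\cdot(1-\sqrt\lambda)\right).
\end{equation}
\end{theorem}

Some restriction on $\varepsilon K_2$ is necessary in \eqref{old}, since otherwise one could enlarge $K_2$ until the logarithm vanishes. Ours loses no case covered by the original argument. Indeed, the right side of \eqref{old} equals
\begin{equation}\label{z}
4K_1|V|\,\eta z^2,\qquad\text{where}\quad\eta=\frac{\varepsilon K_2}{|V|},\quad z=\frac{\log\big(\eta(1-\sqrt\lambda)\big)}{\log\sqrt\lambda}.
\end{equation}
The proof in \cite{O} uses $z$ as a positive integer cutoff. When $z\geq1$ and $\eta>1/2$, the quantity in \eqref{z} exceeds $K_1|V|$, so \eqref{old} is immediate from (ii).

The next statement describes what happens if one keeps the printed hypothesis \eqref{onestep}. The answer changes at $\lambda=1/2$.

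\begin{proposition}\label{prop}
Consider graphs satisfying (i), (ii) and \eqref{onestep}.
\begin{enumerate}
\item[(a)] If $\lambda<1/2$, the left side of \eqref{old} is at most $4K_1K_2\varepsilon/(1-2\lambda)^2$. If moreover $\varepsilon K_2/|V|\leq\lambda^{1/(2-4\lambda)}$, then \eqref{old} holds.
\item[(b)] If $1/2<\lambda<1$, then for all large $n$ there is such a graph on $2n+2$ vertices, with $K_1=1$, $K_2=3$ and $\varepsilon=1/n$, for which the left side of \eqref{old} is at least $1/2$ for some $w$. The right side is $\mathcal O_\lambda(\log^2n/n)$, so \eqref{old} fails.
\end{enumerate}
\end{proposition}

Like the statement of \cite[Theorem 1]{O}, our results concern expectations. We do not address the remark made after that theorem about coupling the hitting times in $L^1$.

\section{Main ingredients}
\subsection{A useful lemma}\label{sec:useful}
Write $\osc f=\max f-\min f$. The integrals of $f$ against two probability measures differ by at most $\osc f$ times their total variation distance. Therefore
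\begin{equation}\label{contract}
\osc(P^kf)\leq d_k\osc f,
\end{equation}
and similarly for $Q$ and $d'_k$.

\begin{lemma}\label{lem:osc}
If $\tau<\infty$, every $f:V\to\mathbb R$ satisfies
$$
\osc f\leq\tau\osc(f-Pf).
$$
The same holds for $Q$ and $\tau'$.
\end{lemma}
\begin{proof}
Apply \eqref{contract} to each term of $f=\sum_{k=0}^{N-1}P^k(f-Pf)+P^Nf$, and let $N\to\infty$. The contribution of the last term vanishes because $d_N\to0$.
\end{proof}

We add some facts that help in checking the hypotheses, although Theorem \ref{thm:main} does not use them. Indicator functions show that $d_k$ is the best constant in \eqref{contract}, so $d_{k+l}\leq d_kd_l$, and likewise for $d'_k$. By \eqref{average}, each row of $Q$ is an average of rows of $P$ projected onto the classes, so $d'_1\leq d_1$. Hence
\begin{equation}\label{dobrushin}
d_k\leq d_1^k,\qquad d'_k\leq d_1^k.
\end{equation}
Since $\mu$ is an average of the measures $\mu(k,w')$, we have $\dtv(\mu(k,w),\mu)\leq d_k$, and likewise for $\nu$. Thus $d_1\leq\lambda$ implies (iii).

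\subsection{Relationship between the hitting times}
Set $h(w)=\mathbb E[T_{w,v}]$ and $g(i)=\mathbb E[T'_{i,0}]$. These functions solve equations with the same right side, even at the target vertex. This is what allows us to bound their difference by Lemma \ref{lem:osc}. Summing the errors until the walk reaches $v$ would instead cost a factor $K_1|V|$. The identity is the classical formula for the mean return time \cite{KS}.

\begin{lemma}\label{lem:eq}
We have
$$
h-Ph=1-\frac{1_{\{v\}}}{\mu_v},\qquad g-Qg=1-\frac{1_{\{0\}}}{\mu_v}.
$$
In particular, $1/\mu_v=1+Ph(v)=1+Qg(0)$.
\end{lemma}
\begin{proof}
Conditioning on the first step gives $h-Ph=1$ away from $v$. By stationarity, $h-Ph$ has mean zero under $\mu$, which determines its value at $v$. The same argument applies to $g$, and $\nu_0=\mu_v$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
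\begin{proof}[Proof of \eqref{new}]
We first show that $g$ is nearly constant away from $0$. Applying $Q$ to the equation for $g$ gives
$$
(Qg-Q^2g)(j)=1-\frac{q_{j,0}}{\mu_v}.
$$
Here $0\leq q_{j,0}\leq K_2/|V|$ by \eqref{average} and (ii). Also $1/\mu_v=1+Qg(0)\leq2K_1|V|$, since $K_1|V|\geq g(1)\geq1$. Lemma \ref{lem:osc}, applied to $Qg$, therefore gives
\begin{equation}\label{flat}
\osc(Qg)\leq2K_1K_2\tau'.
\end{equation}
Let $a$ be the midpoint between the smallest and the largest of $g(1),\ldots,g(m)$. As $g=1+Qg$ away from $0$, we get
$$
|g(j)-a|\leq K_1K_2\tau'\quad(j\geq1),\qquad|g(0)-a|\leq K_1|V|.
$$

Now define $u(w)=h(w)-g(i)$ for $w\in V_i$ and $0\leq i\leq m$. Subtracting the two equations of Lemma \ref{lem:eq}, we find for every $w\in V_i$, including $w=v$,
$$
(u-Pu)(w)=\sum_{j=0}^m(p_{w,V_j}-q_{i,j})\,g(j)=\sum_{j=0}^m(p_{w,V_j}-q_{i,j})\,(g(j)-a).
$$
The second equality holds because the coefficients sum to zero. By (i) and (ii), the last sum is at most
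$$
\varepsilon\,p_{w,v}\,K_1|V|+\varepsilon K_1K_2\tau'\leq2\varepsilon K_1K_2\tau'
$$
in absolute value. Lemma \ref{lem:osc} gives $\osc u\leq4\varepsilon K_1K_2\tau\tau'$, and \eqref{new} follows because $u(v)=0$.
\end{proof}

\begin{proof}[Proof of \eqref{old}]
Put $s=\sqrt\lambda$, and recall $\eta$ and $z$ from \eqref{z}. By (iii) we have $d_k,d'_k\leq2\lambda^k$ for $k\geq1$, so that
$$
\tau,\tau'\leq\frac{1+\lambda}{1-\lambda}\leq\frac1{1-s}.
$$
Moreover, Lemma \ref{lem:eq} gives $u(w)=(Ph(w)-Ph(v))-(Qg(i)-Qg(0))$, and so $|u(w)|\leq4\lambda K_1|V|$ by \eqref{contract} and (ii). Together with \eqref{new}, this yields
$$
|u(w)|\leq4K_1|V|\min\left\{\frac{\eta}{(1-s)^2},\,s^2\right\}.
$$
This settles the cases $\eta=0$ and $s=0$. In the others, we check that the minimum is at most $\eta z^2$.

If $\eta\leq s^2$, the inequalities $-\log(1-s)\geq s$ and $-\log s\leq(1-s)/s$ give
$$
z\geq2+\frac{\log(1-s)}{\log s}\geq2+\frac{s^2}{1-s}\geq\frac1{1-s}.
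$$
If $s^2<\eta\leq1/2$, consider the concave function $\phi(t)=2t\log(1/t)$. It is at least $s\log(1/s)$ at both ends of $[s,2^{-1/2}]$, because $\phi(2^{-1/2})>1/e\geq s\log(1/s)$. Hence $\sqrt\eta\,z\geq\phi(\sqrt\eta)/\log(1/s)\geq s$.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
(a) Condition \eqref{onestep} gives $d_1\leq2\lambda$, so $\tau,\tau'\leq1/(1-2\lambda)$ by \eqref{dobrushin}. The first claim now follows from \eqref{new}. It implies the second, since $0<\eta\leq\lambda^{1/(2-4\lambda)}$ forces $z\geq1/(1-2\lambda)$, while for $\eta=0$ both sides vanish.

(b) Glue complete graphs on $n+1$ and $n+2$ vertices at a single vertex $v$, with unit weights, and let $V_1=V\setminus\{v\}$. For $w\neq v$, the probability $p_{w,v}$ is $1/n$ in the first clique and $1/(n+1)$ in the second. Thus $T_{w,v}$ is geometric, with mean $n$ or $n+1$. One of these means is at distance at least $1/2$ from $\mathbb E[T'_{1,0}]$.

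It remains to check the hypotheses. By \eqref{average}, $q_{1,0}$ lies between $1/(n+1)$ and $1/n$. For $n\geq2$, $w\in V_1$ and $j\in\{0,1\}$, we then have
$$
|p_{w,V_j}-q_{1,j}|\leq\frac1{n(n+1)},\qquad p_{w,V_j}\geq\frac1{n+1}.
$$
So (i) holds with $\varepsilon=1/n$, the case $i=0$ being trivial. Since $\mathbb E[T'_{1,0}]=1/q_{1,0}\leq n+1$, condition (ii) holds with $K_1=1$ and $K_2=3$. Finally, $\mu$ is within $o(1)$ of the uniform distribution in total variation, and each $\mu(1,w)$ is uniform on at least $n$ of the $2n+2$ vertices. The left side of \eqref{onestep} is therefore at most $1/2+o(1)$.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:sbm} and \ref{cor:er}}
We use the Chernoff bound \cite[Corollary 2.3]{JLR}: a binomial variable $Z$ satisfies $\mathbb P(|Z-\mathbb EZ|\geq t\,\mathbb EZ)\leq2e^{-t^2\mathbb EZ/3}$ for $0<t\leq1$.

One observation controls $K_1$, $\tau$ and $\tau'$ in both models. Suppose that (i) holds with $\varepsilon\leq1/2$, and that all entries of $P^2$ are at least $\alpha/|V|$ for some $\alpha>0$. Then $q_{i,j}\geq p_{w,V_j}/2$ for every $w\in V_i$, so
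$$
Q^2(i,j)\geq\frac14\sum_{w'\in V}p_{w,w'}\,p_{w',V_j}\geq\frac{\alpha|V_j|}{4|V|}.
$$
It follows that $d_2,d'_2\leq1-\alpha/4$, whence $\tau,\tau'\leq8/\alpha$. From any state, each walk is at its target two steps later with probability at least $\alpha/(4|V|)$, so we may take $K_1=8/\alpha$. Thus \eqref{new} becomes
\begin{equation}\label{practical}
\mathbb E[T_{w,v}]=g(i)+\mathcal O_\alpha(K_2\varepsilon),\qquad w\in V_i.
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
Let $\sigma=p+q$ and $\delta=\sqrt{\log n/n}$, and write $x\approx y$ for $x=y(1+\mathcal O(\delta))$, with constants depending on $p$ and $q$. Let $V_1$ and $V_3$ be the neighbors and non-neighbors of $v$ in its own community, and $V_2$ and $V_4$ those in the other.

The sizes of these classes are binomial. Given the edges at $v$, so is the number of neighbors that any $w\neq v$ has in each class. By the Chernoff bound and a union bound, the following hold with high probability for all $v$ and $w$ at once. The class sizes are $\approx pn,\,qn,\,(1-p)n,\,(1-q)n$, all degrees are $\approx\sigma n$, and
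$$
(p_{w,V_1},\ldots,p_{w,V_4})\approx\frac1\sigma\begin{cases}\big(p^2,\,q^2,\,p(1-p),\,q(1-q)\big)&\text{if }w\in V_1\cup V_3,\\ \big(pq,\,pq,\,q(1-p),\,p(1-q)\big)&\text{if }w\in V_2\cup V_4.\end{cases}
$$
Also $p_{w,v}\approx1/(\sigma n)$ on $V_1\cup V_2$, while $p_{w,v}=0$ on $V_3\cup V_4$. By \eqref{average} the entries of $Q$ obey the same estimates, so $\varepsilon=\mathcal O(\delta)$ and $K_2=\mathcal O(1)$. Any two vertices have order $n$ common neighbors, so $G$ is connected and $\alpha$ can be taken constant. The error in \eqref{practical} is then $\mathcal O(\delta)$.

To compute $g$, write $g(i)=L+t_i$ for $i\geq1$, where
$$
L=Qg(0)=\frac{2|E|}{\deg v}-1\approx2n.
$$
Then $t_i=1+Qg(i)-Qg(0)$ is bounded by \eqref{flat}, and Lemma \ref{lem:eq} reads
$$
q_{0,1}t_1+q_{0,2}t_2=0,\qquad t_i=1-q_{i,0}L+\sum_{j=1}^4q_{i,j}t_j.
$$
The equalities that follow hold up to $\mathcal O(\delta)$. The first equation gives $pt_1+qt_2=0$. Comparing $i=3$ with $i=1$, and $i=4$ with $i=2$, gives $t_3=t_1+2/\sigma$ and $t_4=t_2+2/\sigma$. Substituting into the equation for $i=1$,
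$$
t_1=1-\frac2\sigma+\frac{pt_1+qt_2}{\sigma}+\frac{2(\sigma-p^2-q^2)}{\sigma^2}=-\frac{(p-q)^2}{\sigma^2}.
$$
Finally $t_2=-pt_1/q$, and we have all four values.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:er}]
Now let $\delta=\sqrt{\log n/(np^2)}$, and use $\approx$ as before, with constants depending on $p_0$. With high probability, all degrees are $\approx np$ and any two distinct vertices have $\approx np^2$ common neighbors. Let $V_1$ and $V_2$ be the neighbors and non-neighbors of $v$. For $w\neq v$,
$$
p_{w,v}\approx\frac{1_{w\sim v}}{np},\qquad p_{w,V_1}\approx p,\qquad p_{w,V_2}\approx1-p.
$$
We may take $\varepsilon=\mathcal O(\delta)$, $K_2=2/p$ and $\alpha=1/2$, so the error in \eqref{practical} is $\mathcal O(\delta/p)$. Since $q_{0,1}=1$ and $q_{2,0}=0$, Lemma \ref{lem:eq} gives
$$
g(1)=\frac{2|E|}{\deg v}-1,\qquad g(2)-g(1)=\frac1{q_{2,1}}=\frac1p+\mathcal O\left(\frac\delta p\right),
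$$
which is the claimed formula.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} A. Abiad, Y. Nishimura. An algebraic-combinatorial framework for finding the average hitting times in graphs with high regularity. arXiv:2605.11812.

\bibitem{AWZ} D. Aristoff, R. J. Webber, D. M. Zuckerman. Markov state models revisited: principles and algorithms for unbiased observables. arXiv:2607.19452.

\bibitem{D} R. L. Dobrushin. Central limit theorem for nonstationary Markov chains I. Theory Probab. Appl. 1 (1956), 65--80.

\bibitem{GJS} B. Granet, F. Joos, J. Schrodt. Hitting times in the binomial random graph. arXiv:2405.10756.

\bibitem{JLR} S. Janson, T. \L uczak, A. Ruci\'nski. Random graphs. Wiley, 2000.

\bibitem{KS} J. G. Kemeny, J. L. Snell. Finite Markov chains. Van Nostrand, 1960.

\bibitem{LTe} M. L\"owe, S. Terveer. Spectral properties of the stochastic block model and their application to hitting times of random walks. arXiv:2401.07896.

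\bibitem{LT} M. L\"owe, F. Torres. On hitting times for a simple random walk on dense Erd\H{o}s-R\'enyi random graphs. Statist. Probab. Lett. 89 (2014), 81--88.

\bibitem{O} A. Ottolini. Hitting times in the stochastic block model. arXiv:2402.09624.

\bibitem{OS} A. Ottolini, S. Steinerberger. Concentration of hitting times in Erd\H{o}s-R\'enyi graphs. arXiv:2304.04289.

\bibitem{Sc} P. J. Schweitzer. Perturbation theory and finite Markov chains. J. Appl. Probab. 5 (1968), 401--413.

\bibitem{Se} E. Seneta. Perturbation of the stationary distribution measured by ergodicity coefficients. Adv. Appl. Probab. 20 (1988), 228--230.

\end{thebibliography}
\end{document}
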